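# Large-Scale Multiple Testing with the Normal-Beta Prime Prior Under Unknown Structured Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider simultaneous tests of $n$ normal means when the locations of the signals follow an unknown, possibly dependent law. Bai and Ghosh showed that thresholding the posterior shrinkage weight of the normal-beta prime (NBP) prior asymptotically attains the Bayes Oracle risk when the signal indicators are i.i.d. We give each coordinate its own shape parameter and compete with the Oracle that knows the joint law of the indicators. One explicit prior attains this Oracle's risk to first order for all exchangeable laws, all hidden Markov laws with $n^{o(1)}$ states, and independent indicators whose log-probabilities have small total variation. Rules that ignore the order of the hypotheses can lose an arbitrarily large constant factor. We also determine when such adaptation is possible. For a family of laws with at most $s$ expected signals, some rule matches the Oracle up to $o(s)$ errors, on average over the signal strength, if and only if the minimax coding redundancy of the family is $o(s\log(n/s))$. Whenever any rule does so, an NBP thresholding rule does.

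## 1. Introduction

### 1.1 Large-Scale Testing of Normal Means

Let $X_i\sim\mathcal N(\theta_i,1)$, $i=1,\dots,n$, be independent given $\theta$. We wish to test the $n$ hypotheses $H_{0i}:\theta_i=0$. Write $\nu_i=1\{\theta_i\ne0\}$ and $S=\{i:\nu_i=1\}$. We assume that

$$S\sim P,\qquad \theta_i\mid S\ \overset{ind}{\sim}\ \mathcal N(0,\psi^2\nu_i),\tag{1}$$

where $P$ is a law on the subsets of $\{1,\dots,n\}$. With $u=1+\psi^2$, this means that

$$X_i=\sqrt u\,Z_i\quad(i\in S),\qquad X_i=Z_i\quad(i\notin S),\tag{2}$$

for i.i.d. standard normal $Z_i$ independent of $S$.

The usual two-groups model takes the $\nu_i$ to be i.i.d. Bernoulli($p$). Signals along a chromosome or a time axis, however, often occur in clusters or at a varying rate. We therefore leave $P$ unrestricted and unknown.

### 1.2 Scale-Mixture Shrinkage Priors

A scale-mixture prior draws a vector of variances $(\sigma_1^2,\dots,\sigma_n^2)$ and then draws $\theta_i\sim\mathcal N(0,\sigma_i^2)$ independently. Put $\kappa_i=1/(1+\sigma_i^2)$ and $w_i=\mathbb E(1-\kappa_i\mid X)$, so that $w_iX_i$ is the posterior mean of $\theta_i$. Carvalho, Polson and Scott [7] proposed the rule

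$$\text{Reject }H_{0i}\text{ if }w_i>\tfrac12.\tag{3}$$

The NBP prior [3, 4] gives each $\sigma_i^2$ the beta prime law $\beta'(a,b)$. Equivalently, $\kappa_i\sim\mathrm{Beta}(b,a)$. The shape parameter $a$ acts as a prior signal proportion.

### 1.3 Multiple Testing Under Sparsity

Bogdan et al. [6] call a rule asymptotically Bayes optimal under sparsity (ABOS) if its expected number of errors is asymptotically equal to that of the Bayes Oracle. For i.i.d. indicators, rule (3) attains the Oracle risk up to a constant under the horseshoe and related priors [8, 13, 22], and exactly under horseshoe-type priors [10].

Bai and Ghosh [4] proved that (3) is ABOS under the NBP prior when $a$ is of the order of $p$ (their Theorem 3.5). They also proved it for a plug-in estimate of $a$ when $p\propto n^{-\epsilon}$, $0<\epsilon<1$ (their Theorem 3.8). Later work treats full Bayes rules [20], step-down rules [11] and correlated noise [12].

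All of these results assume i.i.d. indicators, so the Oracle's knowledge of the signal locations is a single number. We remove this assumption. Our contributions are as follows.

1. We prove a finite-sample oracle inequality for rule (3), valid for every scale-mixture prior and every $P$ (Theorem 3.1). It gives a sufficient condition for optimality of hierarchical NBP priors (Theorem 3.2).
2. We construct one NBP prior, depending only on $n$ and $b$, that is ABOS over a large nonparametric class of laws $P$ (Theorem 3.3). The class contains the i.i.d. laws with $p\propto n^{-\epsilon}$, $0<\epsilon\le1$. It also contains Markov laws for which no permutation-equivariant rule is ABOS (Proposition 3.2).
3. We give a necessary and sufficient condition on a family of laws for adaptation to be possible by any rule, and show that NBP priors reach this limit (Theorem 4.1).

Section 2 introduces the priors. Section 3 contains the optimality results and Section 4 the characterization. All proofs are in the appendices.

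### 1.4 Notation

Throughout, $s=s_n>0$ is a number with $\mathbb E|S|\le s$; usually there is equality. We write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence, $H$ for entropy and $I$ for mutual information, all in natural logarithms. The density of $X$ under (1) is $f_{P,u}$. The standard normal density and distribution function are $\phi$ and $\Phi$.

Unconditional expectations refer to model (1). The positive constants $c$ and $M$ may change from line to line. In Section 2 and Appendix A they depend only on $b$.

## 2. The Hierarchical Normal-Beta Prime Prior

Fix $b>0$, put $\gamma=2/b$, and let $0<\lambda\le\min(e^{-1},b/4)$. For a probability measure $\Pi$ on $(0,\lambda]^n$, consider the prior

$$\theta_i\mid\sigma_i^2\sim\mathcal N(0,\sigma_i^2),\qquad \sigma_i^2\mid a\ \overset{ind}{\sim}\ \beta'(a_i,b),\qquad a=(a_1,\dots,a_n)\sim\Pi.\tag{4}$$

This prior on $\theta$ is absolutely continuous. In [4], all the $a_i$ are equal. Dependent local scales have been used before for smoothing [17].

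Let $Q_\Pi$ be the law of the random set obtained by drawing $a\sim\Pi$ and including each $i$ independently with probability $\gamma a_i$. We measure the mismatch between $\Pi$ and $P$ by

$$\Delta(P,\Pi)=D(P\|Q_\Pi)+\log\int e^{a_1+\dots+a_n}\,d\Pi(a).\tag{5}$$

Both terms are nonnegative. The second penalizes hyperpriors that favor too many signals.

### 2.1 Concentration Properties of the Hierarchical NBP Prior

Let $m_a$ be the marginal density of one observation under the NBP prior with scalar shape $a$, and let $\mathbb E_a(\cdot\mid x)$ be the corresponding posterior expectation. Let $m_\Pi$ be the marginal density of $X$ under (4).

**Lemma 2.1.** *For $0<a\le\lambda$ and all $x$,*

$$m_a(x)\ge(1-\gamma a)\phi(x)+c\,\gamma a\,(1+x^2)^{-b-1/2},\qquad m_a(x)\,\mathbb E_a(1-\kappa\mid x)\le Ma\,(1+x^2)^{-b-1/2}.$$

The polynomial factor in the second bound is absent from Theorem 2.1 of [4]. We need it to control false positives.

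**Theorem 2.1.** *Under the prior (4), for every $P$ and $u\ge2$,*

$$D(f_{P,u}\|m_\Pi)\le\Delta(P,\Pi)+Ms\log u,\qquad \mathbb E\sum_{i\notin S}w_i^2\le M\,\frac{\Delta(P,\Pi)+s\log u}{\log^{b+1}(1/\lambda)}.$$

### 2.2 The Gap Prior

For $A=\{t_1<\dots<t_k\}$, put $t_0=0$ and call $g_j=t_j-t_{j-1}$ the gaps of $A$. Define

$$\ell(A)=\sum_{j=1}^k\log g_j,\qquad Q_n(A)=\frac{\lambda^{|A|}e^{-\ell(A)}}{\Xi_n},\qquad \lambda=\exp\{-(\log n)^{1/(b+1)}\}.\tag{6}$$

Here $\ell(\emptyset)=0$, $\Xi_n$ is the normalizing constant, and $n$ is large enough for $\lambda$ to be admissible.

The *gap prior* is (4) with the following $\Pi$: draw $A\sim Q_n$, and set $a_i=\lambda$ for $i\in A$ and $a_i=n^{-2}$ otherwise. Charging about $\log g$ for an integer $g$ is the idea behind Elias's universal codes [9]. The weights $w_i$ under this prior can be computed without simulation (Appendix E).

## 3. Multiple Testing with the Hierarchical NBP Prior

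### 3.1 Asymptotic Bayes Optimality Under Sparsity

The risk of a rule $\delta(X)\in\{0,1\}^n$ is $R(\delta;P,u)=\mathbb E\sum_i|\delta_i-\nu_i|$. The Bayes Oracle knows $(P,u)$ and rejects $H_{0i}$ when $\omega_i=\Pr(\nu_i=1\mid X)$ exceeds $1/2$. Its risk is

$$R_{Opt}(P,u)=\mathbb E\sum_i\min(\omega_i,1-\omega_i)\le s.$$

A rule is ABOS if $R/R_{Opt}\to1$. For i.i.d. indicators with $p\to0$ and $2\log(1/p)/\psi^2\to C\in(0,\infty)$, it is shown in [6] that

$$R_{Opt}\sim np\,\{2\Phi(\sqrt C)-1\}.\tag{7}$$

For general $P$ we use a weighted version of the Oracle's power,

$$G_P(u)=\frac12\Big(1-\frac1u\Big)\,\mathbb E\sum_{i\in S}Z_i^2\,\omega_i\in[0,s/2].\tag{8}$$

This function is nondecreasing in $u\ge 1$ (Lemma B.1). Under dependence it might rise abruptly, as at the decoding threshold of an error-correcting code. We call $(P_n)$ *stable at* $(u_n)$ if

$$\lim_{\varepsilon\downarrow0}\ \limsup_{n\to\infty}\ \frac{G_{P_n}(u_n)-G_{P_n}((1-\varepsilon)u_n)}{s_n}=0.\tag{9}$$

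### 3.2 Related Work for Dependent Signals

The closest ABOS results are [4, 10, 12, 20]. In [12] the noise is dependent, but the indicators are still i.i.d. The results in [2, 5, 21] concern frequentist risks over unstructured sparse classes, which is a different benchmark.

Sun and Cai [23] and Abraham, Castillo and Gassiat [1] mimic the Oracle of a two-state hidden Markov model under false discovery rate constraints, in a non-sparse regime. Kaddouri and Ndaoud [16] study sharp adaptive recovery in a slowly mixing two-state Gaussian model. Universal denoising [25] competes with the Oracle for a fixed stationary source, again without sparsity.

Our proofs borrow from information theory. The convexity argument in Theorem 3.1 is a variance-channel analogue of the relations between information and estimation error in [14, 24]. The converse in Theorem 4.1 is in the spirit of the area theorems of coding theory [18]. It also uses the redundancy–capacity theorem [15].

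### 3.3 A Testing Rule Under a General Hyperprior

The first result applies to any scale mixture, with any dependence among the scales.

**Theorem 3.1.** *Take any scale-mixture prior, with marginal density $m$ for $X$, and let $R$ be the risk of rule (3). Put $N=\mathbb E\sum_{i\notin S}w_i^2$. For every $P$ and $1\le v<u$,*

$$R-R_{Opt}(P,u)\le4N+8s\,\eta^{1/3},\tag{10}$$

*where*

$$\eta=\frac2s\Big\{G_P(u)-G_P(v)+\frac{D(f_{P,u}\|m)}{u-v}\Big\}+\frac1u+\sqrt{\frac{3N}{s}}.$$

In (10), a divergence of order $o(su)$ is harmless. The prior may therefore misjudge the probability of each signal by a factor $e^{o(u)}$. Write $R_\Pi(P,u)$ for the risk of (3) under (4).

**Theorem 3.2.** *Let $u_n\to\infty$, and let $\Pi_n$ be supported on $(0,\lambda_n]^n$. Suppose that $u_n=O(\log^{b+1}(1/\lambda_n))$ and $\Delta(P_n,\Pi_n)=o(s_nu_n)$.*

*(i) If $(P_n)$ is stable at $(u_n)$, then $R_{\Pi_n}(P_n,u_n)=R_{Opt}(P_n,u_n)+o(s_n)$.*

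*(ii) With no stability assumption, for every fixed $K>1$,*

$$\int_{u_n/K}^{Ku_n}\{R_{\Pi_n}(P_n,u)-R_{Opt}(P_n,u)\}\,\frac{du}u=o(s_n).$$

**Remark 3.1.** Independent indicators are stable at every $u_n\to\infty$ (Appendix B). For i.i.d. indicators and $a_1=\dots=a_n=\lambda_n\asymp p$, we have $\Delta=O(np)$. Thus (i) and (7) recover Theorem 3.5 of [4], now for every $b>0$.

### 3.4 A Data-Adaptive Testing Rule Under the Gap Prior

Define the gap redundancy of $P$ by

$$\Gamma(P)=\mathbb E\,\ell(S)-H(P)=\mathbb E\log\{P(S)\,e^{\ell(S)}\}.\tag{11}$$

It measures how much is lost by describing $S$ through its gaps instead of using the optimal code for $P$. Let $R_{Gap}$ be the risk of rule (3) under the gap prior. The following is our main theorem. Stability is not assumed in it, because it follows from the hypotheses.

**Theorem 3.3.** *Fix $b>0$. Suppose that $\psi_n^2\asymp\log n$, $\liminf s_n>0$ and $\Gamma(P_n)\le o(s_n\log n)$. Then*

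$$R_{Gap}=R_{Opt}+o(s_n).$$

*If in addition $\liminf H(P_n)/(s_n\log n)>0$, then $R_{Opt}\asymp s_n$ and*

$$\lim_{n\to\infty}\frac{R_{Gap}}{R_{Opt}}=1.$$

The entropy condition plays the role of $C>0$ in (7). For i.i.d. indicators $H(P)\ge np\log(1/p)$, so it holds when $p\propto n^{-\epsilon}$, $0<\epsilon\le1$, and $s=np$. The condition on $\Gamma$ holds widely.

**Proposition 3.1.**

*(a) If $\nu$ is exchangeable, then $\Gamma(P)\le0$.*

*(b) Suppose that $\nu$ is the output of a time-homogeneous hidden Markov model with $k$ hidden states. The initial law, transition matrix and emission probabilities are arbitrary. Then $\Gamma(P)\le s\log(k+2)$.*

*(c) If $q_i=\Pr(\nu_i=1\mid\nu_1,\dots,\nu_{i-1})>0$ for all $i$, then*

$$\Gamma(P)\le\mathbb E\sum_{i<n}(1-\nu_i)\log_+(q_{i+1}/q_i).$$

Part (b) covers all hidden Markov models with $n^{o(1)}$ states. Their parameters may depend on $n$, and no mixing or identifiability condition is needed. Part (c) covers every self-exciting process whose intensity does not increase between signals. It also covers independent indicators for which $\log p_i$ has total variation $o(s\log n)$.

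The next result shows that the improvement appears in the leading constant.

**Proposition 3.2.** *Let $\nu$ be a stationary Markov chain with $\Pr(\nu_i=1)=p\propto n^{-\epsilon}$, $0<\epsilon\le1$, and with $\Pr(\nu_{i+1}=1\mid\nu_i=1)=\rho\in[0,1)$ fixed. Suppose that $2\log(1/p)/\psi^2\to C\in(0,\infty)$. Then*

$$R_{Gap}\sim R_{Opt}\sim np\,(1-\rho)^2\sum_{k\ge1}k\rho^{k-1}\Pr(\chi_k^2\le C).\tag{12}$$

*Every permutation-equivariant rule has risk at least $np\{2\Phi(\sqrt C)-1-o(1)\}$.*

The constant in (12) equals that in (7) when $\rho=0$. It is strictly smaller when $\rho>0$, and it tends to zero as $\rho\to1$. For $C=2$ and $\rho=1/2$, the two constants are about $0.50$ and $0.84$.

The rules in [4, 10, 11, 20] and the Benjamini–Hochberg rule are permutation-equivariant. None of them is therefore ABOS when $\rho>0$.

## 4. The Limits of Adaptation

Let $\mathcal P_n$ be any family of laws with $\mathbb E|S|\le s_n$, and suppose that $L_n=\log(n/s_n)\to\infty$. The minimax redundancy of the family is

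$$\mathrm{Red}(\mathcal P_n)=\inf_Q\sup_{P\in\mathcal P_n}D(P\|Q).$$

We say that a sequence of rules $\delta_n$ *adapts to* $\mathcal P_n$ if, for every fixed $K>1$,

$$\sup_{P\in\mathcal P_n}\int_{L_n/K}^{KL_n}\{R(\delta_n;P,u)-R_{Opt}(P,u)\}\,\frac{du}u=o(s_n).\tag{13}$$

The range $u\asymp L_n$ is the one in which (7) is derived.

**Theorem 4.1.** *Fix $b>0$. The following are equivalent.*

*(a) $\mathrm{Red}(\mathcal P_n)=o(s_nL_n)$.*

*(b) Some sequence of rules, which may use the value of $u$, adapts to $\mathcal P_n$.*

*(c) For some hyperpriors $\Pi_n$ not depending on $u$, rule (3) under (4) adapts to $\mathcal P_n$.*

*When these hold, $\Pi_n$ can be chosen so that also $R_{\Pi_n}(P_n,u_n)=R_{Opt}(P_n,u_n)+o(s_n)$ whenever $P_n\in\mathcal P_n$ is stable at $u_n\asymp L_n$.*

The theorem needs no ordering of the hypotheses, so it applies equally to images and graphs. For example, the uniform mixture shows that every family with $e^{o(s_nL_n)}$ members satisfies (a). The theorem also shows that the variation condition following Proposition 3.1 cannot be weakened.

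**Corollary 4.1.** *Let $s_n=n^{1-\epsilon}$, $0<\epsilon<1$. Let $\mathcal P_n$ consist of the laws with independent $\nu_i\sim\mathrm{Bernoulli}(p_i)$, $0<p_i\le1$, such that $\sum_ip_i\le s_n$ and $\sum_{i<n}\log_+(p_{i+1}/p_i)\le V_n$. Some rule adapts to $\mathcal P_n$ if and only if $V_n=o(s_n\log n)$. In that case, rule (3) under the gap prior does.*

## 5. Concluding Remarks and Future Work

The Bayes Oracle property of NBP thresholding extends well beyond i.i.d. indicators. In the sense of (13), a family of signal patterns can be learned for testing exactly when it can be compressed with redundancy $o(\log(n/s))$ per signal.

Three limitations remain. For arbitrary families the characterization averages over $u$, and our statements at a prescribed $u$ use stability. The ratio $R/R_{Opt}$ is controlled only when $R_{Opt}\asymp s$. Finally, the optimality statements are first-order limits, and we have not studied numerical performance. A spatial analogue of the gap prior that is both stable and cheap to compute would be of interest.

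## Appendix A. Proofs for Section 2.1

**Proof of Lemma 2.1.** For $\kappa\sim\mathrm{Beta}(b,a)$,

$$m_a(x)=\phi(x)\,\mathbb E\big[\sqrt\kappa\,e^{(1-\kappa)x^2/2}\big].$$

The normalizing constant of this beta density satisfies $1/\mathrm B(a,b)\asymp a$ on $(0,1]$.

Since $\sqrt\kappa\,1\{\kappa>1/2\}\ge1-2(1-\kappa)$ and $\mathbb E(1-\kappa)\le a/b$, the event $\{\kappa>1/2\}$ contributes at least $(1-\gamma a)\phi(x)$. The event $\{\kappa\le1/(2+2x^2)\}$ contributes at least

$$ca\int_0^{1/(2+2x^2)}\kappa^{b-1/2}\,d\kappa.$$

This proves the first bound. For the second,

$$m_a(x)\,\mathbb E_a(1-\kappa\mid x)\le Ma\int_0^1\kappa^{b-1/2}e^{-\kappa x^2/2}\,d\kappa\le Ma(1+x^2)^{-b-1/2}.\qquad\square$$

**Proof of Theorem 2.1.** Let $g(x)=c(1+x^2)^{-b-1/2}$ be as in Lemma 2.1, and let $\phi_u$ be the $\mathcal N(0,u)$ density. Multiplying the first bound of the lemma over coordinates and integrating against $\Pi$ gives

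$$m_\Pi(x)\ge\sum_AQ_\Pi(A)\prod_{i\in A}g(x_i)\prod_{i\notin A}\phi(x_i).$$

By the log-sum inequality,

$$D(f_{P,u}\|m_\Pi)\le D(P\|Q_\Pi)+\mathbb E|S|\int\phi_u\log\frac{\phi_u}g\le D(P\|Q_\Pi)+Ms\log u.\tag{A.1}$$

The last step uses $\phi_u\le1$ and Jensen's inequality. This proves the first assertion.

For the second, let $\Pi_i$ be the posterior law of $a_i$ given $X_{-i}=(X_j)_{j\ne i}$, and let $\bar a_i\le\lambda$ be its mean. Since $m_a\ge\phi/2$, Lemma 2.1 gives

$$w_i=\frac{\int m_a(X_i)\,\mathbb E_a(1-\kappa\mid X_i)\,d\Pi_i(a)}{\int m_a(X_i)\,d\Pi_i(a)}\le M\bar a_i\,h(X_i),\qquad h(x)=\frac{e^{x^2/2}}{(1+x^2)^{b+1/2}}.$$

Choose $T>0$ with $\bar a_ih(T)=1$. Then $T^2\ge2\log(1/\lambda)\ge2$.

Condition on $S$ with $i\notin S$, and on $X_{-i}$. Then $X_i$ is standard normal. Using $w_i\le1$ on $\{|X_i|>T\}$, the conditional mean of $w_i^2$ is at most

$$\frac{2\phi(T)}T+M\bar a_i^2\int_0^T\frac{e^{x^2/2}}{(1+x^2)^{2b+1}}\,dx\le\frac{M\bar a_i}{T^{2b+2}}\le\frac{M\bar a_i}{\log^{b+1}(1/\lambda)}.\tag{A.2}$$

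Here we used that the integral is at most $Me^{T^2/2}(1+T^2)^{-2b-1}/T$ for $T\ge1$, which follows from l'Hôpital's rule.

For $|x|\le1$ we have $1/2\le m_a(x)/\phi(x)\le\sqrt e$. Hence the full posterior mean satisfies $\mathbb E_\Pi(a_i\mid X)\ge\bar a_i/(2\sqrt e)$ on $\{|X_i|\le1\}$. For a null coordinate this event has fixed positive conditional probability. Therefore

$$\mathbb E\sum_{i\notin S}\bar a_i\le M\,\mathbb E\,\mathbb E_\Pi\Big(\sum_ia_i\,\Big|\,X\Big).$$

The joint laws $f_{P,u}(x)\,dx\,\Pi(da\mid x)$ and $m_\Pi(x)\,dx\,\Pi(da\mid x)$ are at divergence $D(f_{P,u}\|m_\Pi)$, and the second has $a$-marginal $\Pi$. The inequality $\int\xi\,d\mu\le D(\mu\|\mu')+\log\int e^\xi\,d\mu'$ and (A.1) now give

$$\mathbb E\,\mathbb E_\Pi\Big(\sum_ia_i\,\Big|\,X\Big)\le\Delta(P,\Pi)+Ms\log u.$$

Combine this with (A.2). $\square$

## Appendix B. Proofs for Section 3.3

Let $\phi^{\otimes n}$ be the $\mathcal N(0,I_n)$ density. For a scale mixture with marginal density $m$, define

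$$F_m(u)=\mathbb E\log\frac{m(X)}{\phi^{\otimes n}(X)},\qquad F_P(u)=D(f_{P,u}\|\phi^{\otimes n}),$$

where $X$ is given by (2). Then

$$F_P(u)-F_m(u)=D(f_{P,u}\|m)\ge0.\tag{B.1}$$

**Lemma B.1.** *On $[1,\infty)$, $F_m$ is convex with derivative $\frac12\mathbb E\sum_{i\in S}Z_i^2w_i$. Also, $F_P$ is convex and $G_P$ is a subgradient of it. In particular, $G_P$ is nondecreasing and $F_P(u)=\int_1^uG_P$.*

**Proof.** The ratio $m(x)/\phi^{\otimes n}(x)$ is the prior mean of $\prod_i\sqrt{\kappa_i}\,e^{(1-\kappa_i)x_i^2/2}$. Its logarithm is therefore convex in $(x_1^2,\dots,x_n^2)$, with partial derivatives $w_i/2\in[0,1/2]$. By (2), each $X_i^2$ is affine in $u$. This proves the first claim.

For fixed $u$, the true model is itself a scale mixture, with $\sigma_i^2=(u-1)\nu_i$ and $w_i=(1-1/u)\omega_i$. Taking $m=f_{P,u}$ in (B.1) gives, for every $v\ge1$,

$$F_P(v)\ge F_m(v)\ge F_m(u)+(v-u)F_m'(u)=F_P(u)+(v-u)G_P(u).$$

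Together with $F_P(1)=0$, this proves the remaining claims. $\square$

**Proof of Theorem 3.1.** We repeatedly use $\mathbb E[\nu_i\,\xi(X)]=\mathbb E[\omega_i\,\xi(X)]$.

*Step 1: reduction to the weights.* With $\delta_i=1\{w_i>1/2\}$,

$$R-R_{Opt}=\mathbb E\sum_i\{(1-2\omega_i)_+\,\delta_i+(2\omega_i-1)_+(1-\delta_i)\}.$$

The first summand is at most $4(1-\omega_i)w_i^2$. On $\{w_i\le1/2<\omega_i\}$ we have $2\omega_i-1\le2(\omega_i-w_i)\le4\omega_i(\omega_i-w_i)$. Thus

$$R-R_{Opt}\le4N+4\,\mathbb E\sum_{i\in S}(\omega_i-w_i)_+.\tag{B.2}$$

*Step 2: a signed comparison.* Put $d=D(f_{P,u}\|m)$. By Lemma B.1 and (B.1),

$$F_m'(u)\ge\frac{F_m(u)-F_m(v)}{u-v}\ge\frac{F_P(u)-d-F_P(v)}{u-v}\ge G_P(v)-\frac d{u-v}.$$

By (8), $\mathbb E\sum_{i\in S}Z_i^2\omega_i\le2G_P(u)+s/u$. Hence

$$\mathbb E\sum_{i\in S}Z_i^2(\omega_i-w_i)\le2\Big\{G_P(u)-G_P(v)+\frac d{u-v}\Big\}+\frac su.\tag{B.3}$$

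*Step 3: the negative part.* Since $(w_i-\omega_i)_+\le w_i(1-\omega_i)$,

$$\mathbb E\sum_{i\in S}(w_i-\omega_i)_+^2\le\mathbb E\sum_i(1-\omega_i)w_i^2=N.$$

As $\mathbb E\sum_{i\in S}Z_i^4\le3s$, the Cauchy–Schwarz inequality gives $\mathbb E\sum_{i\in S}Z_i^2(w_i-\omega_i)_+\le\sqrt{3sN}$. Adding this to (B.3) yields

$$\mathbb E\sum_{i\in S}Z_i^2(\omega_i-w_i)_+\le s\eta.$$

*Step 4: removing the factor $Z_i^2$.* For $t>0$, $\Pr(Z_i^2\le t)\le\sqrt t$. Therefore $\mathbb E\sum_{i\in S}(\omega_i-w_i)_+\le s\eta/t+s\sqrt t$. Take $t=\eta^{2/3}$ and substitute in (B.2). $\square$

**Proof of Theorem 3.2.** By Theorem 2.1, $N=o(s)$ and $D(f_{P,u}\|m_\Pi)=o(su)$, uniformly for $u\in[u_n/K,Ku_n]$. Apply Theorem 3.1 with $v=(1-\varepsilon)u$ for a fixed $\varepsilon\in(0,1)$. Uniformly on this range,

$$\eta=\frac2s\{G_P(u)-G_P((1-\varepsilon)u)\}+o(1).$$

Part (i) follows from (9) by letting $n\to\infty$ and then $\varepsilon\downarrow0$.

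For (ii), a change of variables and $0\le G_P\le s/2$ give

$$\int_{u_n/K}^{Ku_n}\{G_P(u)-G_P((1-\varepsilon)u)\}\frac{du}u\le\int_{(1-\varepsilon)Ku_n}^{Ku_n}G_P(u)\frac{du}u\le\frac s2\log\frac1{1-\varepsilon}.$$

By Hölder's inequality, the integral in (ii), divided by $s$, has upper limit at most

$$8(2\log K)^{2/3}\Big(\log\frac1{1-\varepsilon}\Big)^{1/3}.$$

Let $\varepsilon\downarrow0$. $\square$

**Lemma B.2.** *Let $\xi:\mathbb R^k\to[0,1]$ be measurable, and put $J(t)=\mathbb E[Z_1^2\,\xi(\sqrt tZ_1,\dots,\sqrt tZ_k)]$. Then $|J(t)-J(t')|\le(k+2)\,|\log(t/t')|$.*

**Proof.** Write $J(t)=\int\xi(y)\,(y_1^2/t)\prod_j\phi_t(y_j)\,dy$ and differentiate. This gives

$$|tJ'(t)|\le\mathbb E\Big[Z_1^2\Big\{1+\tfrac12\sum_{j\le k}(Z_j^2+1)\Big\}\Big]=k+2.\qquad\square$$

**Proof of the stability claim in Remark 3.1.** For independent indicators and $i\in S$, the log-odds of $\omega_i$ are

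$$\log\frac{p_i}{1-p_i}-\frac12\log u+\frac{u-1}2Z_i^2.$$

The logistic function is $\frac14$-Lipschitz. By Lemma B.2 with $t=u-1$, replacing $u$ by $(1-\varepsilon)u$ changes $\mathbb E(Z_i^2\omega_i\mid i\in S)$ by $O(\varepsilon)$. The bound is uniform in $p_i$, $u\ge4$ and $\varepsilon\le1/2$. This gives (9). $\square$

## Appendix C. Proofs for Section 3.4

Let $\lambda$ and $Q_n$ be as in (6), and put $h_n=\sum_{g\le n}1/g$. Then $\lambda h_n\to0$ and $\log(1/\lambda)=o(\log n)$. Also $1\le\Xi_n\le\sum_{k\ge0}(\lambda h_n)^k\to1$. Under the first three assumptions of Theorem 3.3,

$$0\le D(P\|Q_n)=\Gamma(P)+\mathbb E|S|\log(1/\lambda)+\log\Xi_n=o(s\log n).\tag{C.1}$$

These assumptions are in force in Lemmas C.1–C.3. For fixed $K>1$, write $\mathcal J_n=[K^{-1}\log n,\,K\log n]$.

We compare $F_P$ with the value of a combinatorial problem,

$$\mathcal F(u)=\mathbb E\max_{A\subseteq S}\Big\{\frac u2\sum_{i\in A}Z_i^2-\ell(A)\Big\}.$$

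For each $u$ the maximizer $\hat A_u$ is almost surely unique. The function $\mathcal F$ is convex, with subgradient $\mathcal G(u)=\frac12\mathbb E\sum_{i\in\hat A_u}Z_i^2$.

**Lemma C.1.** *For every $K$, $\sup_{u\in\mathcal J_n}|F_P(u)-\mathcal F(u)|=o(s\log n)$.*

**Proof.** Let $r(x)=\phi_u(x)/\phi(x)=u^{-1/2}e^{(1-1/u)x^2/2}$, and put

$$\tilde F(u)=\mathbb E\log\sum_AQ_n(A)\prod_{i\in A}r(X_i).$$

By (B.1) and data processing, $0\le F_P(u)-\tilde F(u)\le D(P\|Q_n)$. In view of (C.1), it suffices to compare $\tilde F$ with $\mathcal F$.

Keeping only the term $A=\hat A_u$ gives

$$\tilde F(u)\ge\mathcal F(u)-s\Big\{\log\frac1\lambda+\frac{1+\log u}2\Big\}-\log\Xi_n.$$

For the other direction, define

$$U(g)=\sum_{k\ge1}\ \sum_{d_1+\dots+d_k=g}\ \prod_{j=1}^k\frac\lambda{d_j},$$

where the $d_j$ are positive integers. In each term some $d_j$ is at least $g/k$. So for large $n$ and $g\le n$,

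$$U(g)\le\sum_{k\ge1}k\cdot\frac{\lambda k}g\,(\lambda h_n)^{k-1}\le\frac{12\lambda}g\le\frac1g.$$

Now sum $Q_n$ over the supersets of a set $A$ with gaps $g_j$. The points inserted in the $j$th gap give the factor $U(g_j)$. The points after $\max A$ give a factor at most $\Xi_n$. Hence

$$Q_n\{A':A'\supseteq A\}\le\prod_jU(g_j)\le e^{-\ell(A)}.$$

Each null coordinate has $\mathbb E\,r(X_i)=1$. Applying Jensen's inequality to the null coordinates gives

$$\tilde F(u)\le\mathbb E\log\sum_{A\subseteq S}e^{-\ell(A)}\prod_{i\in A}e^{uZ_i^2/2}\le\mathcal F(u)+s\log2.\qquad\square$$

**Lemma C.2.** *For every $K$, $\sup_{u\in\mathcal J_n}|G_P(u)-\mathcal G(u)|=o(s)$. Moreover, $(P_n)$ is stable at every $u_n\asymp\log n$.*

**Proof.** Condition on $S$, and call $j\in S$ an *anchor* if $X_j^2>2\log n$. Inserting one point into a set raises $\ell$ by at most $\log n$, so $\hat A_u$ contains every anchor. Since $\ell$ is a sum over consecutive pairs, the maximization splits into separate problems between consecutive anchors. For $u\in\mathcal J_n$, each signal is independently an anchor with probability at least $q=\Pr(Z_1^2>2K)>0$.

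Fix $i\in S$ and an integer $k\ge1$. Form a window consisting of $i$ and the $k$ nearest signals on each side, or all the signals on a side if there are fewer. Let $E_i$ be the event that, on each side of $i$, the window contains either an anchor or all the signals on that side. Then $E_i$ is independent of $Z_i$, and $\Pr(E_i^c)\le2(1-q)^k$.

The variable $1\{i\in\hat A_u\}1_{E_i}$ is a function of the at most $2k+1$ observations in the window. This function does not depend on $u$. Lemma B.2 therefore gives, for $u,u'\in\mathcal J_n$,

$$|\mathcal G(u)-\mathcal G(u')|\le s\{2(1-q)^k+(2k+3)\,|\log(u/u')|\}.\tag{C.2}$$

Fix $\varepsilon\in(0,1/2)$. Convexity and Lemma C.1, applied with $2K$ in place of $K$, give

$$G_P(u)\le\frac{F_P((1+\varepsilon)u)-F_P(u)}{\varepsilon u}\le\mathcal G((1+\varepsilon)u)+o(s),$$

uniformly on $\mathcal J_n$. In the same way, $G_P(u)\ge\mathcal G((1-\varepsilon)u)-o(s)$.

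Use (C.2), also with $2K$, and let $n\to\infty$, $\varepsilon\downarrow0$ and $k\to\infty$ in that order. This proves the first claim. The first claim and (C.2) imply (9). $\square$

**Lemma C.3.** *If $\liminf H(P)/(s\log n)>0$ and $u\in\mathcal J_n$, then $\liminf R_{Opt}/s>0$.*

**Proof.** By (11) and (C.1), there is a fixed $\tau>0$ such that $\mathbb E\,\ell(S)\ge2\tau s\log n$ for large $n$. Call a gap of $S$ *long* if it exceeds $n^\tau$. Each gap contributes at most $\log n$ to $\ell(S)$, and a gap that is not long contributes at most $\tau\log n$. So the expected number of long gaps is at least $\tau s$.

Each long gap is followed by a *cluster*, namely the signals up to the next long gap or the end of $S$. Put $k=\lceil2/\tau\rceil$. At most $|S|/k$ clusters have more than $k$ points. The expected number of clusters with at most $k$ points is therefore at least $\tau s/2$.

Let $\mathcal C$ be such a cluster, and let $A\subseteq S$ meet $\mathcal C$. We claim that deleting $A\cap\mathcal C$ lowers $\ell(A)$ by at least $\tau\log n-\log3$ for large $n$. This is clear if $A$ has no point after $\mathcal C$. Otherwise, the deletion merges two gaps $g_-,g_+>n^\tau$ and fewer than $k$ internal gaps $d_j$ into one. The merged gap has length

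$$g_-+g_++\sum_jd_j\le(g_-+g_++k)\prod_jd_j\le3\max(g_-,g_+)\prod_jd_j,$$

which proves the claim.

Consequently, $\hat A_u\cap\mathcal C=\emptyset$ whenever $\sum_{j\in\mathcal C}Z_j^2\le\tau/K$. The expectation of $\sum_{j\in\mathcal C}Z_j^2$ on this event is at least a positive constant depending only on $\tau$ and $K$. Thus $\mathbb E\sum_{i\in S\setminus\hat A_u}Z_i^2\ge cs$.

By Lemma C.2 and (8), $\mathbb E\sum_{i\in S}Z_i^2(1-\omega_i)\ge cs-o(s)$. Finally, by the Cauchy–Schwarz inequality,

$$R_{Opt}\ge\mathbb E\sum_i\omega_i(1-\omega_i)=\mathbb E\sum_{i\in S}(1-\omega_i)\ge\frac1{3s}\Big\{\mathbb E\sum_{i\in S}Z_i^2(1-\omega_i)\Big\}^2.\qquad\square$$

**Proof of Theorem 3.3.** For the gap prior,

$$Q_\Pi(A)\ge Q_n(A)\,(\gamma\lambda)^{|A|}(1-\gamma n^{-2})^n,\qquad \int e^{\sum_ia_i}\,d\Pi\le e^{1/n}\sum_{k\ge0}(e^\lambda\lambda h_n)^k\to1.$$

With (C.1), these give $\Delta(P,\Pi)=o(s\log n)$. Also $\log^{b+1}(1/\lambda)=\log n\asymp u$, and Lemma C.2 supplies stability. Theorem 3.2(i) gives the first assertion. Lemma C.3 and $R_{Opt}\le s$ give the second. $\square$

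**Proof of Proposition 3.1.** (a) If $|A|=k\ge1$, then $P(A)\le1/\binom nk$. The arithmetic–geometric mean inequality gives $e^{\ell(A)}\le(n/k)^k\le\binom nk$. The case $A=\emptyset$ is trivial.

(b) We use Proposition 1.1 of Norris, Peres and Zhai [19]. In any Markov chain with $m$ states, the probability of first hitting a given state at time $t$ is at most $m/t$. Their statement assumes $t>m$; otherwise the bound is trivial.

Given the past and the hidden state at a signal, the next gap is the hitting time of an added absorbing state in a chain with $k+1$ states. For the first gap, add a starting state as well. Each gap therefore takes the value $g$ with conditional probability at most $(k+2)/g$. Hence $P(A)\le(k+2)^{|A|}e^{-\ell(A)}$.

(c) We have $P(S)=\prod_iq_i^{\nu_i}(1-q_i)^{1-\nu_i}$. For a gap $(t_{j-1},t_j]$ of $S$, let $q_*$ be the smallest $q_i$ in it, and put

$$V_j=\sum_{t_{j-1}<i<t_j}\log_+(q_{i+1}/q_i).$$

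Then $q_{t_j}\le e^{V_j}q_*$. This gap contributes to $P(S)$ a factor at most $e^{V_j}q_*(1-q_*)^{g_j-1}\le e^{V_j}/g_j$. Multiply over $j$, take logarithms and then expectations. $\square$

**Proof of Proposition 3.2.** The transition probability from 0 to 1 is $\alpha=p(1-\rho)/(1-p)$. A given interval $W$ of length $k$, containing neither $1$ nor $n$, is a maximal run of signals with probability $p(1-\rho)^2\rho^{k-1}$. The expected number of signals in such runs is thus $np\{\pi_k+o(1)\}$, where $\pi_k=(1-\rho)^2k\rho^{k-1}$ and $\sum_k\pi_k=1$. Fix an integer $k_0$ and $\varepsilon\in(0,1)$.

*Lower bound.* Let $W$ be as above with $k\le k_0$. A configuration in which $W$ is a maximal run has probability

$$\frac{\alpha\rho^{k-1}(1-\rho)}{(1-\alpha)^{k+1}}\le2p$$

times that of the configuration with this run erased, for large $n$. On the event $E_W=\{\sum_{j\in W}X_j^2\le2(1-\varepsilon)\log(1/p)\}$, the likelihood ratio of the two configurations is at most $p^{\varepsilon-1}$. Hence, for the Oracle and $i\in W$,

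$$\Pr(W\text{ is a maximal run},\ E_W,\ H_{0i}\text{ is rejected})\le2p^\varepsilon\Pr(\nu_i=0,\ H_{0i}\text{ is rejected}).$$

The sum of these probabilities over $(i,W)$ is at most $2k_0^2p^\varepsilon R_{Opt}=o(np)$. It follows that

$$\liminf\frac{R_{Opt}}{np}\ge\sum_{k\le k_0}\pi_k\Pr\{\chi_k^2\le(1-\varepsilon)C\}.$$

*Upper bound.* Reject all coordinates of every interval $W$ of length at most $k_0$ that satisfies

$$\sum_{j\in W}X_j^2>2(1+\varepsilon)\log(1/p),\qquad\min_{j\in W}X_j^2>\sqrt u.$$

Intervals containing no signal cause at most $nk_0^2\Pr\{\chi_{k_0}^2>2(1+\varepsilon)\log(1/p)\}=o(np)$ expected false rejections. The other intervals cause at most $2k_0np\Pr(Z_1^2>\sqrt u)=o(np)$. A run of length $k\le k_0$ is rejected in full except with probability at most $\Pr\{\chi_k^2\le(1+\varepsilon)C\}+o(1)$. Therefore

$$\limsup\frac{R_{Opt}}{np}\le\sum_{k\le k_0}\pi_k\Pr\{\chi_k^2\le(1+\varepsilon)C\}+\sum_{k>k_0}\pi_k.$$

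Let $\varepsilon\downarrow0$ and $k_0\to\infty$ to obtain the formula for $R_{Opt}$. Theorem 3.3 and Proposition 3.1(b) then give (12).

*Equivariant rules.* The risk of such a rule is unchanged if $S$ is randomly permuted. It is therefore at least the Bayes risk when $k=|S|$ is revealed and $S$ is uniform given $k$.

Let $e_j$ be the $j$th elementary symmetric polynomial in the $n-1$ numbers $r(X_l)$, $l\ne i$, with $r=\phi_u/\phi$. The posterior odds that $i\in S$ are $r(X_i)\,e_{k-1}/e_k$. Since $r\ge u^{-1/2}$, we have $ke_k\ge(n-k)u^{-1/2}e_{k-1}$. The odds are thus at most $e^{X_i^2/2}k/(n-k)$, and the Bayes rule misses every signal with $X_i^2<2\log\{(n-k)/k\}$.

For $k\le np\log n$, this threshold is at least $(2-o(1))\log(1/p)$. The correlations of the chain decay geometrically and $np$ is bounded away from zero, so $\mathbb E|S|^2=O((np)^2)$. Hence $\mathbb E[|S|\,1\{|S|>np\log n\}]=o(np)$. The expected number of missed signals is at least $np\{\Pr(\chi_1^2\le C)-o(1)\}$. $\square$

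## Appendix D. Proofs for Section 4

**Proof of Theorem 4.1.** Write $L=L_n$. Clearly (c) implies (b).

*(a) implies (c).* Choose $Q$ with $\sup_PD(P\|Q)=o(sL)$, and put $\lambda=\exp(-L^{1/(b+1)})$. Draw $A$ with probability $Q(A)e^{-\lambda|A|}/\Xi$, where $\Xi$ normalizes. Set $a_i=\lambda$ on $A$ and $a_i=s/n\le\lambda$ elsewhere. For this $\Pi$ and large $n$,

$$\int e^{\sum_ia_i}\,d\Pi\le\frac{e^s}\Xi,\qquad Q_\Pi(A)\ge\frac{Q(A)}\Xi\,(\gamma\lambda e^{-\lambda})^{|A|}\,e^{-2\gamma s}.$$

The factors $\Xi$ cancel in (5). Uniformly in $P\in\mathcal P_n$,

$$\Delta(P,\Pi)\le D(P\|Q)+O(sL^{1/(b+1)})=o(sL).$$

Apply Theorem 3.2(ii) with $u_n=L$ to an arbitrary sequence $P_n\in\mathcal P_n$. This gives (13). Theorem 3.2(i) gives the last statement of the theorem.

*(b) implies (a).* Draw a law $T$ from a finitely supported prior $\mu$ on $\mathcal P_n$, and then draw $S\sim T$. The redundancy–capacity theorem [15] states that

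$$\mathrm{Red}(\mathcal P_n)=\sup_\mu I(T;S).\tag{D.1}$$

Finitely supported priors suffice by Carathéodory's theorem, since $I(T;S)$ depends only on the $\mu$-mean of the finite-dimensional vector $(P,H(P))$. We bound $I(T;S)$ uniformly in $\mu$.

Let $\bar P=\int P\,d\mu$, $\omega_i=\Pr(\nu_i=1\mid T,X)$ and $\bar\omega_i=\mathbb E(\omega_i\mid X)$. Define

$$e(u)=R_{Opt}(\bar P,u)-\int R_{Opt}(P,u)\,d\mu\ge0.$$

Since $R_{Opt}(\bar P,u)\le\int R(\delta_n;P,u)\,d\mu$, (13) gives, for fixed $K$,

$$\int_{L/K}^{KL}e(u)\,du=o(sL).\tag{D.2}$$

*Step 1: $\omega_i$ and $\bar\omega_i$ are close.* Given $T$, $S\ni i$ and $X_{-i}$, the log-odds of $\omega_i$ equal $Y=y_0+(u-1)Z_i^2/2$. Here $y_0\in(-\infty,\infty]$ does not depend on $Z_i$. The $\chi_1^2$ density is decreasing, so $\Pr(|Y|\le t)\le2\sqrt{t/(u-1)}$. Hence $\mathbb Ee^{-|Y|}\le2/\sqrt{u-1}$.

As $\min(\omega_i,1-\omega_i)\le e^{-|Y|}$, we obtain

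$$\mathbb E\sum_i\min(\omega_i,1-\omega_i)^2\le\mathbb E\sum_{i\in S}\min(\omega_i,1-\omega_i)\le\frac{2s}{\sqrt{u-1}}.$$

Apply the identity $\min(x,1-x)=x(1-x)+\min(x,1-x)^2$ to both $\omega_i$ and $\bar\omega_i$. This gives

$$\mathbb E\sum_i(\omega_i-\bar\omega_i)^2\le e(u)+\frac{2s}{\sqrt{u-1}}.\tag{D.3}$$

*Step 2: $X$ carries little information about $T$.* By Lemma B.1, at signal variance $v$,

$$I(T;X)=\int F_P(v)\,d\mu-F_{\bar P}(v)=\int_1^vd(u)\,du,\qquad d(u)=\int G_P(u)\,d\mu-G_{\bar P}(u)\le\frac s2.$$

On $S$ we have $Z_i^2=X_i^2/u$. Therefore

$$d(u)=\frac12\Big(1-\frac1u\Big)\mathbb E\sum_i\frac{X_i^2}u(\omega_i^2-\bar\omega_i^2)=\frac12\Big(1-\frac1u\Big)\mathbb E\sum_i\frac{X_i^2}u(\omega_i-\bar\omega_i)^2.$$

Since $\mathbb E\{(\omega_i-\bar\omega_i)^2\mid X\}\le\bar\omega_i$,

$$\mathbb E\sum_i\frac{X_i^4}{u^2}(\omega_i-\bar\omega_i)^2\le\mathbb E\sum_{i\in S}Z_i^4\le3s.$$

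The Cauchy–Schwarz inequality and (D.3) now give

$$d(u)\le\tfrac12\big[3s\{e(u)+2s/\sqrt{u-1}\}\big]^{1/2}.$$

Use $d\le s/2$ on $[1,L/K]$. On $[L/K,KL]$, use the last bound, the Cauchy–Schwarz inequality and (D.2). At signal variance $KL$ this yields

$$I(T;X)\le\frac{sL}{2K}+o(sL).\tag{D.4}$$

*Step 3: $X$ nearly determines $S$.* At signal variance $KL$, the rule that rejects when $X_i^2>4L$ has risk at most

$$ne^{-2L}+\frac{2s}{\sqrt K}=\zeta s,\qquad\zeta=e^{-L}+\frac2{\sqrt K}.$$

Fano's inequality in each coordinate and concavity of the binary entropy give, for large $n$,

$$H(S\mid X)\le\zeta s\log\frac{en}{\zeta s}=\Big\{\frac2{\sqrt K}+o(1)\Big\}sL.\tag{D.5}$$

Finally, $I(T;S)\le I(T;X)+H(S\mid X)$. By (D.1), (D.4) and (D.5),

$$\limsup\frac{\mathrm{Red}(\mathcal P_n)}{sL}\le\frac1{2K}+\frac2{\sqrt K}.$$

Let $K\to\infty$. $\square$

**Proof of Corollary 4.1.** Suppose that $V_n=o(s_n\log n)$. Apply Proposition 3.1(c) and Theorem 3.3 along arbitrary sequences $P_n\in\mathcal P_n$ and $u_n\asymp\log n$. The excess risk is then $o(s_n)$ uniformly, which implies (13).

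Otherwise, $V_n\ge cs_n\log n$ along a subsequence, for some $c\in(0,1/2)$. Put $k=\lfloor cs_n\rfloor$ and let $T$ be a uniformly random $k$-subset. Take $p_i=1$ on $T$ and $p_i=1/n$ elsewhere. These laws belong to $\mathcal P_n$ for large $n$ in the subsequence.

Since $T\subseteq S$, we have $H(T\mid S)\le\mathbb E(|S|-k)\log n\le\log n$. By (D.1),

$$\mathrm{Red}(\mathcal P_n)\ge\log\binom nk-\log n\ge k\log\frac nk-\log n\asymp s_nL_n.$$

Theorem 4.1 shows that no rule adapts. $\square$

## Appendix E. Computation Under the Gap Prior

Put $r_t=m_\lambda(X_t)/m_{n^{-2}}(X_t)$. The posterior probability of $A$ is proportional to $\prod_j(\lambda r_{t_j}/g_j)$. Set $\alpha_0=1$ and compute

$$\alpha_t=\lambda r_t\sum_{0\le j<t}\frac{\alpha_j}{t-j},\qquad\beta_t=1+\lambda\sum_{t<j\le n}\frac{r_j\beta_j}{j-t}.$$

The posterior probability that $t\in A$ is $z_t=\alpha_t\beta_t/\beta_0$, and

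$$w_t=z_t\,\mathbb E_\lambda(1-\kappa\mid X_t)+(1-z_t)\,\mathbb E_{n^{-2}}(1-\kappa\mid X_t).$$

This requires $O(n)$ one-dimensional integrals and $O(n^2)$ arithmetic operations.
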